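# High-Resolution Limits of Wasserstein Flow Matching: Knothe–Rosenblatt and Brenier Maps on White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A point cloud flow turns $N$ Gaussian points into a random shape. As $N$ grows, all input clouds approach the same measure, which a deterministic flow on Wasserstein space would send to a single shape. We identify the actual limit for the exact flow matching field, standard Gaussian noise, and an arbitrary law of shapes in a ball, each sampled i.i.d. For the two basic training couplings, the generated shape becomes a deterministic function of the white noise formed by the fluctuations of the input.

For independent couplings, in every dimension, this function is a block Knothe–Rosenblatt map onto the cumulants of the shape. Order $k$ is decided at time $N^{-1/(2k)}$. For nested Wasserstein couplings in dimension $d\le3$, it is a Brenier map onto the transport potentials of the shape. Minibatch training reaches this map whenever the batch size tends to infinity, however slowly, and one Euler step is then asymptotically exact. With optimal inner plans but no outer matching, one Euler step yields a single deterministic shape, although the coupling costs differ only by $O(N^{-1/2})$.

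## 1 Introduction

Flow matching (FM) builds a generator by averaging the velocities of straight lines between coupled noise and data samples (Lipman et al., 2023; Liu et al., 2023). Every coupling leads to the same target law, but different couplings assign different outputs to a given noise sample. This assignment is rarely known explicitly, and it affects how many integration steps are needed (Pooladian et al., 2023).

For point clouds, a data sample is itself a probability measure, and the target is a *metameasure*, a law of measures (Haviv et al., 2025). Piening, Duong and Steidl (2026) develop FM in the resulting Wasserstein-on-Wasserstein (WoW) space. An outer plan pairs clouds, an inner plan pairs their points, and together they induce a solution of the WoW continuity equation. In practice, the flow is run on $N$ particles.

Two basic questions arise when $N$ is large. First, the empirical measure of $N$ Gaussian points converges to the Gaussian measure, so the source metameasure becomes a Dirac mass. What selects the generated shape? Second, once the inner plans are optimal, all outer plans have the same limiting cost. Why should outer matching improve few-step generation, as Piening et al. observe?

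In this work, we answer both questions by computing the limit of the generator. We consider the exact velocity field, i.i.d. standard Gaussian noise, and i.i.d. samples from shapes in a fixed ball. The law of the shapes is arbitrary: it may be a finite dataset, singular, or of infinite dimension. Our **contributions** are as follows.

- For independent couplings, we prove that the generator converges to an explicit triangular map. The $k$-th Hermite statistics of the noise select the $k$-th cumulants of the shape, given the lower ones (Theorem 3.1).
- For nested Wasserstein couplings and $d\le3$, we prove convergence to the optimal map from white noise to transport potentials, and we find the second-order term of the WoW distance (Theorem 3.3).
- For $d\le3$, we separate outer from inner matching. Any diverging outer batch size makes one Euler step asymptotically exact, whereas batch size one makes it collapse (Theorem 3.3).
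- We describe when two resolutions generate the same shape (Corollary 3.4).

To our knowledge, neither limit was known. Appendix A contains the proofs, and Appendix B discusses earlier work.

## 2 Flows between Point Clouds

### 2.1 Clouds and Metameasures

Let $K\subset\mathbb R^d$ be the closed ball of radius $R$ about the origin, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. A *shape* is an element of the compact space $(\mathcal P(K),\mathrm W_2)$. Throughout, $\boldsymbol\nu$ is an arbitrary probability measure on $\mathcal P(K)$. We write $\mu(f)=\int f\,d\mu$. For clouds $x,x'\in\mathbb R^{d\times N}$, set
$$
\|x\|^2=\frac1N\sum_i|x_i|^2,\qquad \hat\mu_x=\frac1N\sum_i\delta_{x_i},\qquad \hat\pi(x,x')=\frac1N\sum_i\delta_{(x_i,x_i')}.
$$

The source cloud is $Z\sim\gamma^{\otimes N}$. The target cloud $Y$ is obtained by drawing $\nu\sim\boldsymbol\nu$ and then $N$ independent points from $\nu$. Its law is denoted by $Q_N$. Let $\boldsymbol\mu_N$ and $\boldsymbol\nu_N$ be the laws of $\hat\mu_Z$ and $\hat\mu_Y$. Their WoW distance is
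$$
\mathbf W_2^2(\boldsymbol\mu_N,\boldsymbol\nu_N)=\min\mathbb E\|Z-Y\|^2, \tag{1}
$$
where the minimum runs over couplings of $\gamma^{\otimes N}$ and $Q_N$. Indeed, an outer plan gives such a coupling after ordering each pair optimally and applying a common uniformly random permutation.

### 2.2 Flow Matching Maps

A coupling $(Z,Y)$ defines the interpolation $X_t=(1-t)Z+tY$ and the exact field $V(t,x)=\mathbb E[Y-Z\mid X_t=x]$. By the superposition principle (Ambrosio et al., 2005, Thm. 8.2.1), there is a random absolutely continuous curve with $\dot x(t)=V(t,x(t))$ and $x(t)\sim X_t$ for all $t$. We call any such curve an *FM trajectory*. Jensen's inequality gives
$$
\mathbb E\|x(1)-x(0)\|^2\le\mathbb E\|Y-Z\|^2. \tag{2}
$$
A single Euler step returns $Z+V(0,Z)=\mathbb E[Y\mid Z]$.

For the independent coupling, the trajectory is unique. Let $m$ be any compactly supported law on $\mathbb R^n$. With $s=t/(1-t)$ and $x(t)=(1-t)u(s)$, the FM equation with target $m$ becomes
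$$
u'(s)=b_m(s,u(s)),\qquad b_m(s,u)=\frac{\int y\,e^{s\,u\cdot y-s^2|y|^2/2}\,dm(y)}{\int e^{s\,u\cdot y-s^2|y|^2/2}\,dm(y)} . \tag{3}
$$
Let $u_m(s,z)$ be the solution starting at $z$.

**Lemma 2.1.** *Let $G$ be standard Gaussian in $\mathbb R^n$, and let $Y\sim m$ be independent of $G$. Then $u_m(s,G)\sim G+sY$. The limit $F_m(G)=\lim_{s\to\infty}u_m(s,G)/s$ exists almost surely, has law $m$, and satisfies $\mathbb E|u_m(s,G)/s-F_m(G)|^2\le n/s^2$.*

We call $F_m$ the *FM map* of $m$. It is a version of the heat-flow map of Kim and Milman (2012). The generator trained on independently paired, randomly ordered clouds is $F_{Q_N}$.

### 2.3 White Noise

Define the Hermite polynomials by $e^{\lambda\cdot x-|\lambda|^2/2}=\sum_\alpha\lambda^\alpha H_\alpha(x)/\alpha!$. The functions $h_\alpha=H_\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $L^2(\gamma)$. The fluctuation of the source is
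$$
\xi^N(f)=\sqrt N\,\big(\hat\mu_Z(f)-\gamma(f)\big).
$$
Its limit is the *white noise* $\xi$, the centred Gaussian process with covariance $\operatorname{Cov}_\gamma(f,g)$. We identify $\xi$ with the i.i.d. standard Gaussian sequence $(\xi(h_\alpha))_{\alpha\ne0}$, in the product topology, and treat $\xi^N$ in the same way. We write $h_k=(h_\alpha)_{|\alpha|=k}$, $\xi_k=\xi(h_k)$ and $\xi^N_k=\xi^N(h_k)$.

**Definition 2.2.** Let $\mathcal G$ be a measurable map from white noise to shapes, and let $T_\nu$ be maps with $T_{\nu,\sharp}\gamma=\nu$. A sequence of pairs of clouds $(Z,X)$ with $Z\sim\gamma^{\otimes N}$ has *high-resolution limit* $(\mathcal G,T)$ if
$$
\big(\xi^N,\hat\pi(Z,X)\big)\longrightarrow\big(\xi,(\mathrm{id},T_{\mathcal G(\xi)})_\sharp\gamma\big)
$$
in law, with the $\mathrm W_2$ topology on the second component.

Thus the outer map $\mathcal G$ selects the shape, and the inner map $T$ carries the individual points to it.

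## 3 High-Resolution Limits of Nested Couplings

### 3.1 Independent Couplings

Let $\kappa_\alpha(\nu)=\partial^\alpha_\lambda\log\int e^{\lambda\cdot y}d\nu(y)\big|_{\lambda=0}$ be the cumulants of $\nu$, and put
$$
\theta_k(\nu)=\big(\kappa_\alpha(\nu)/\sqrt{\alpha!}\big)_{|\alpha|=k},\qquad \theta_{<k}=(\theta_1,\dots,\theta_{k-1}).
$$
The sequence $(\theta_k)_{k\ge1}$ is continuous and injective on $\mathcal P(K)$. By compactness, it is a homeomorphism onto its image.

Let $m_k(\cdot\mid c)$ be the conditional law of $\theta_k(\nu)$ given $\theta_{<k}(\nu)=c$, chosen with support in $\theta_k(\mathcal P(K))$. Define recursively
$$
c_k=F_{m_k(\cdot\mid c_1,\dots,c_{k-1})}(\xi_k),\qquad k\ge1. \tag{4}
$$
The blocks $\xi_k$ are independent, so $(c_k)_k$ has the law of $(\theta_k(\nu))_k$. Almost surely, it is therefore the cumulant sequence of a unique shape $\mathcal K(\xi)$, and $\mathcal K(\xi)\sim\boldsymbol\nu$. This is the Knothe–Rosenblatt construction in blocks, with FM maps in place of quantile functions.

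To follow a trajectory in these coordinates, set
$$
A_k(x)=\sqrt N\,\big(\theta_k(\hat\mu_x)-\theta_k(\gamma)\big).
$$

**Theorem 3.1.** *Let $d\ge1$ and let $\boldsymbol\nu$ be any law on $\mathcal P(K)$. Put $u(s)=u_{Q_N}(s,Z)$ and $X=F_{Q_N}(Z)$. Then $(Z,X)$ has high-resolution limit $(\mathcal K,F)$. Moreover, for every $k\geq1$ there is $C=C(k,d,R)$ such that, for all $N$ and $0<s\le1$,*
$$
\big\|A_k(u(s))-A_k(Z)\big\|_{L^2}\le C\big(\sqrt N s^k+s\big), \tag{5}
$$
$$
\Big\|\frac{A_k(u(s))}{\sqrt N s^k}-\theta_k(\hat\mu_X)\Big\|_{L^2}\le\frac{C}{\sqrt N s^k}. \tag{6}
$$

By (5), the noise statistics of order $k$ are essentially untouched while $s\ll N^{-1/(2k)}$. By (6), the output cumulants of order $k$ are fixed once $s\gg N^{-1/(2k)}$. The flow thus chooses the mean, then the covariance, then the third cumulants, and so on. Each choice takes place on its own time scale and uses an independent block of noise. No continuity of $c\mapsto m_k(\cdot\mid c)$ is required.

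### 3.2 Wasserstein Couplings

Let $\varphi_\nu$ be the convex function with $\varphi_\nu(0)=0$ and $(\nabla\varphi_\nu)_\sharp\gamma=\nu$, which exists and is unique by Brenier's theorem. In the next lemma, $\xi$ may be evaluated at a potential that depends on $\xi$.

**Lemma 3.2.** *Let $d\le3$. The process $\nu\mapsto\xi(\varphi_\nu)$ has a continuous version on $\mathcal P(K)$, and*
$$
M=\max\big\{\mathbb E\,\xi(\varphi_\nu):\ \xi\text{ white noise},\ \nu\sim\boldsymbol\nu\big\} \tag{7}
$$
*is finite. The maximizing coupling is unique and has the form $\nu=\mathcal B(\xi)$.*

Since it maximizes correlation, we call $\mathcal B$ the Brenier map from white noise to potentials. The independent coupling has value zero in (7), so $M>0$ unless $\boldsymbol\nu$ is a Dirac mass.

The *nested minibatch coupling* with batch size $B$ is the finite-sample Wasserstein scheme of Piening et al. (2026).

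1. Draw $B$ source clouds and $B$ target clouds independently.
2. Match them by an optimal assignment for the cost $\mathrm W_2^2$.
3. Select one matched pair uniformly, order it optimally, and apply a common uniformly random permutation.

The result is a coupling of $\gamma^{\otimes N}$ and $Q_N$. For $B=1$ there is no outer matching, as in the basic scheme of Haviv et al. (2025).

**Theorem 3.3.** *Let $d\le3$ and let $\boldsymbol\nu$ be any law on $\mathcal P(K)$. Put $w=\int\mathrm W_2^2(\gamma,\nu)\,d\boldsymbol\nu(\nu)$.*

1. *The WoW distance satisfies*
$$
\mathbf W_2^2(\boldsymbol\mu_N,\boldsymbol\nu_N)=w-\frac{2M}{\sqrt N}+o(N^{-1/2}).
$$
2. *Every sequence of couplings $(Z,Y)$ of $\gamma^{\otimes N}$ and $Q_N$ whose cost is within $o(N^{-1/2})$ of (1) has high-resolution limit $(\mathcal B,\nabla\varphi)$. The same holds for the endpoints $(x(0),x(1))$ of its FM trajectories and for the one-step pairs $(Z,\mathbb E[Y\mid Z])$.*
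3. *The nested minibatch couplings satisfy the hypothesis of part 2 whenever $B=B_N\to\infty$, at any rate.*
4. *For $B=1$, the cost is $w+o(N^{-1/2})$. The empirical measure of the one-step output converges in probability to the deterministic shape $\bar T_\sharp\gamma$, where $\bar T=\int\nabla\varphi_\nu\,d\boldsymbol\nu(\nu)$.*

Outer matching therefore saves only $2M/\sqrt N$ in cost to leading order, yet it changes the one-step output law from a Dirac mass to $\boldsymbol\nu$. The outer problem lives in $Nd$ dimensions, but the batch size needed for a given accuracy in part 2 stays bounded as $N\to\infty$.

### 3.3 Changing the Resolution

**Corollary 3.4.** *Consider one of the sequences above with a high-resolution limit, and let $\mathcal G\in\{\mathcal K,\mathcal B\}$ be its outer map. Let $(Z,X)$ and $(Z',X')$ be its members at resolutions $N\le N'$, defined on a common probability space, and let $N\to\infty$.*

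1. *If $\xi^N-\xi^{N'}\to0$ coordinatewise in probability, then $\mathrm W_2(\hat\mu_X,\hat\mu_{X'})\to0$ in probability.*
2. *If $Z'$ is obtained by appending fresh points to $Z$ and $N/N'\to\varrho^2$ with $\varrho\ge0$, then*
$$
(\hat\mu_X,\hat\mu_{X'})\longrightarrow\Big(\mathcal G(\xi),\ \mathcal G\big(\varrho\,\xi+\sqrt{1-\varrho^2}\,\xi'\big)\Big)
$$
*in law, where $\xi'$ is an independent white noise.*

Keeping the noise points and appending many more produces an independent shape. To reproduce a shape at a higher resolution, it suffices to preserve the normalized Hermite sums. Such couplings exist because $\xi^N$ and $\xi^{N'}$ have the same limit law.

## 4 Examples

**Two Shapes.** Let $\boldsymbol\nu=\frac12(\delta_{\nu_+}+\delta_{\nu_-})$ with $\nu_+\ne\nu_-$. Let $k$ be the first order at which $\Delta=\theta_k(\nu_+)-\theta_k(\nu_-)$ is nonzero, and let $\bar\theta$ be the midpoint of these two vectors. For the two-point law $m_k$, equation (3) shows that $v=\Delta\cdot(u-s\bar\theta)$ solves $v'=\frac12|\Delta|^2\tanh(sv/2)$. The sign of $v$ is preserved. Problem (7) is solved by inspection, and almost surely
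$$
\mathcal K(\xi)=\nu_+\iff\Delta\cdot\xi_k>0,\qquad\quad \mathcal B(\xi)=\nu_+\iff\xi(\varphi_{\nu_+}-\varphi_{\nu_-})>0 .
$$

**Polygons.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\nu_+$ be uniform on the $k$-th roots of unity, and let $\nu_-$ be its rotation by $\pi/k$. Their moments first differ at order $k$, and $\Delta\cdot h_k(z)$ is a positive multiple of $\operatorname{Re}z^k$. With probability tending to one, the independently trained flow chooses the orientation by the sign of $\sum_i\operatorname{Re}Z_i^k$.

**Stability.** Suppose $k\ge2$ and translate $\nu_+$ by an arbitrarily small vector $a\neq0$, enlarging $K$ if necessary. The decision of $\mathcal K$ becomes the sign of $a\cdot\xi_1$, which is independent of the previous decision. The potential only changes by $a\cdot x$, so the decision of $\mathcal B$ changes with probability tending to zero as $a\to0$.

## 5 Conclusion

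At high resolution, the latent variable of the point cloud flows studied here is the white noise of their input. Independent couplings decode it cumulant by cumulant, whereas nested Wasserstein couplings decode it by optimal transport onto potentials.

Our results concern exact fields, fixed-variance Gaussian noise and i.i.d. samples from shapes in a ball. Theorem 3.3 also needs $d\le3$. We give no rates for convergence to the limit maps, and we do not identify the continuous-time generator for a bounded outer batch size with optimal inner plans. Barycentric and random-scale sources, as well as sliced and lazy linear plans, remain open.

## Appendix A: Background and Proofs

### A.1 The Flow Matching Map

*Proof of Lemma 2.1.* We have $b_m(s,u)=\mathbb E[Y\mid G+sY=u]$. This field is smooth and bounded, and its Jacobian is $s$ times a conditional covariance of $Y$. Hence it is Lipschitz in $u$, uniformly on bounded time intervals. The law of $G+sY$ solves the continuity equation for $b_m$, so it is the law of $u_m(s,G)$.

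The curve $v(h)=h\,u_m(1/h,G)$ satisfies $v'(h)=\mathbb E[G\mid Y+hG=v]\big|_{v=v(h)}$. Thus $\|v'(h)\|_{L^2}\le\sqrt n$. Integrating over $h\in(0,1/s]$ proves the remaining claims. ∎

### A.2 Cumulants along the Interpolation

In Sections A.2 and A.3, $Z$ is independent of $(\nu,Y)$, and $U_s=Z+sY$. For random variables, $O(\cdot)$ denotes an $L^2$ bound whose constant depends only on $k,d,R$.

**Lemma A.1.** *Uniformly in $s,h\in[0,1]$,*
$$
A_k(U_s)=\sqrt N s^k\theta_k(\nu)+\xi_k^N+O(s+N^{-1/2}), \tag{8}
$$
$$
\tfrac{d}{ds}A_k(U_s)=k\sqrt N s^{k-1}\theta_k(\nu)+O(1), \tag{9}
$$
$$
\tfrac{d}{dh}\big[\theta_k(\hat\mu_{Y+hZ})-h^k\theta_k(\gamma)\big]=O(N^{-1/2}). \tag{10}
$$

*Proof.* Condition on $\nu$. The pairs $(Z_i,Y_i)$ are then i.i.d., with moments bounded uniformly in $\nu$. Every empirical average of a fixed polynomial in $(Z_i,Y_i,s,h)$ is within $C_qN^{-1/2}$ of its mean in $L^q$, for every $q<\infty$. By Hölder's inequality, a polynomial in finitely many such averages is within $O(N^{-1/2})$ of its value at the means.

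Empirical cumulants and their derivatives in $s$ or $h$ are polynomials of this kind. Cumulants add under convolution, so the population cumulants of $Z_1+sY_1$ and $Y_1+hZ_1$ are
$$
\theta_k(\gamma)+s^k\theta_k(\nu)\qquad\text{and}\qquad\theta_k(\nu)+h^k\theta_k(\gamma).
$$
Differentiating these expressions gives (9) and (10).

For (8), take the logarithm of the Hermite generating function. This yields
$$
\theta_k(\mu)-\theta_k(\gamma)=\mu(h_k)+p_k\big((\mu(h_\beta))_{0<|\beta|<k}\big),
$$
where $p_k$ is a polynomial without constant or linear terms. For $\beta\ne0$, the conditional mean of $\hat\mu_{U_s}(h_\beta)$ is $\eta_\beta=s^{|\beta|}\nu(y^\beta)/\sqrt{\beta!}$, which is at most $Cs$ in modulus. Since $h_\beta(Z_i+sY_i)-h_\beta(Z_i)$ is of order $s$ in every $L^q$, so is
$$
\sqrt N\big(\hat\mu_{U_s}(h_\beta)-\eta_\beta\big)-\xi^N(h_\beta).
$$
The gradient of $p_k$ at $\eta$ is of order $s$. Expanding around $\eta$ proves (8). ∎

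The next lemma shows that, on the $k$-th time scale, the cloud reveals no more about $\theta_k(\nu)$ than the lower cumulants and one Gaussian observation do. For fixed $k$, abbreviate
$$
\theta=\theta_k(\nu),\qquad c=\theta_{<k}(\nu),\qquad b(\tau,c,a)=b_{m_k(\cdot\mid c)}(\tau,a).
$$

**Lemma A.2.** *Fix $\tau>0$ and let $s=(\tau/\sqrt N)^{1/k}$. With $\xi$ independent of $\nu$,*
$$
\liminf_{N\to\infty}\mathbb E\big|\theta-\mathbb E[\theta\mid U_s]\big|^2\ \ge\ \mathbb E\big|\theta-b(\tau,c,\xi_k+\tau\theta)\big|^2 .
$$

*Proof.* **Likelihood ratio.** Draw $\nu'$ from the conditional law of $\nu$ given $c$, independently of the other variables given $c$. Put $\Delta=\theta_k(\nu')-\theta$. Given $\nu$, each point $U_{s,i}$ has $\gamma$-density
$$
f_\nu(x)=\int e^{s\,x\cdot y-s^2|y|^2/2}\,d\nu(y)=\sum_\alpha s^{|\alpha|}\nu(y^\alpha)\frac{H_\alpha(x)}{\alpha!}.
$$
The moments of $\nu$ and $\nu'$ agree below order $k$. At order $k$, their differences equal the differences of the cumulants. For $s\le1$, Taylor's formula in $s$ and the bound $f_\nu(x)\ge e^{-R|x|-R^2/2}$ therefore show that $r=f_{\nu'}/f_\nu-1$ satisfies
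$$
|r(x)-s^k\Delta\cdot h_k(x)|\le Cs^{k+1}e^{C|x|}.
$$

Given $(\nu,\nu')$, the variables $r(U_{s,i})-s^k\Delta\cdot h_k(Z_i)$ are i.i.d., centred, and $O(s^{k+1})$. Since $\sqrt Ns^k=\tau$, we obtain, in probability,
$$
\sum_ir(U_{s,i})-\tau\Delta\cdot\xi^N_k\to0,\qquad\sum_ir(U_{s,i})^2\to\tau^2|\Delta|^2,\qquad\sum_i|r(U_{s,i})|^3\to0 .
$$
Define
$$
L_N=\prod_i\big(1+r(U_{s,i})\big),\qquad\tilde L_N=\exp\big(\tau\Delta\cdot\xi^N_k-\tfrac12\tau^2|\Delta|^2\big).
$$
Expanding the logarithm gives $L_N-\tilde L_N\to0$ in probability. The variables $L_N$ are nonnegative, have mean one, and converge in law to a variable of mean one. They are thus uniformly integrable.

**Posterior mean.** Let $\mathbb E'$ integrate over $\nu'$ only. Bayes' formula and (3) give
$$
\mathbb E[\theta\mid U_s,c]=\frac{\mathbb E'[\theta_k(\nu')L_N]}{\mathbb E'L_N},\qquad b(\tau,c,\xi_k^N+\tau\theta)=\frac{\mathbb E'[\theta_k(\nu')\tilde L_N]}{\mathbb E'\tilde L_N}.
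$$
For fixed $J$, the event $\{|\xi^N_k|\le J\}$ does not involve $\nu'$. On this event, $\tilde L_N$ is bounded above and away from zero, and $L_N-\tilde L_N\to0$ in $L^1$. Letting $J\to\infty$ shows that the difference of the two ratios tends to zero in probability. Both ratios are bounded, so it also tends to zero in $L^2$.

Finally, $\xi_k^N$ is independent of $\nu$, and $b$ is continuous in its last argument. Hence $\mathbb E|\theta-\mathbb E[\theta\mid U_s,c]|^2$ converges to the right-hand side of the claim. Omitting $c$ from the conditioning can only increase the error. ∎

### A.3 Proof of Theorem 3.1

Write $\nu_N^\circ=\hat\mu_X$ and
$$
\hat\theta_k(s,x)=\frac{A_k(x)}{\sqrt Ns^k},\qquad e_k(s,x)=\mathbb E[\theta_k(\nu)\mid U_s=x].
$$

**Time scales.** For a smooth function $f$, the chain rule and (3) give
$$
\frac d{ds}f(s,u(s))=\mathbb E\Big[\frac d{ds}f(s,U_s)\,\Big|\,U_s=x\Big]\Big|_{x=u(s)} .
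$$
Since $u(s)\sim U_s$, derivative bounds in $L^2$ transfer from the interpolation to the trajectory. In particular, (9) yields
$$
\frac d{ds}A_k(u(s))=k\sqrt Ns^{k-1}e_k(s,u(s))+O(1),\qquad s\le1. \tag{11}
$$
As $e_k$ is bounded, integration proves (5).

By (8) and (9), the derivative of $\hat\theta_k(s,U_s)$ is $O(N^{-1/2}s^{-k-1})$ for $s\le1$. For $s=1/h\ge1$, homogeneity gives
$$
\hat\theta_k(s,U_s)=\theta_k(\hat\mu_{Y+hZ})-h^k\theta_k(\gamma),
$$
whose derivative in $h$ is $O(N^{-1/2})$ by (10). Both bounds transfer to the trajectory. Lemma 2.1 gives $\hat\theta_k(s,u(s))\to\theta_k(\nu_N^\circ)$ as $s\to\infty$. Integrating, we find
$$
\hat\theta_k(s,u(s))-\theta_k(\nu_N^\circ)=O\big(N^{-1/2}\max(1,s^{-k})\big),\qquad s>0, \tag{12}
$$
which contains (6).

**Compactness.** For each $k$, put
$$
s_k(\tau)=(\tau/\sqrt N)^{1/k},\qquad a_k^N(\tau)=A_k\big(u(s_k(\tau))\big).
$$
For fixed $T$ and large $N$, equation (11) becomes
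$$
a^N_k(T)=a_k^N(0)+\int_0^Te_k\big(s_k(\tau),u(s_k(\tau))\big)\,d\tau+O(s_k(T)). \tag{13}
$$
The error bound also holds for the supremum over $[0,T]$. By (8), $a_k^N(0)-\xi_k^N\to0$. The integrand in (13) is bounded, so $a_k^N$ is tight for locally uniform convergence.

Let $(\xi,(a_k)_k,\nu^\circ)$ be a subsequential limit in law of $(\xi^N,(a_k^N)_k,\nu_N^\circ)$. Then $a_k(0)=\xi_k$, and (12) implies
$$
\|a_k(\tau)/\tau-\theta_k(\nu^\circ)\|_{L^2}\le C/\tau. \tag{14}
$$

**The limiting equation.** Fix $k$. Let $\lambda_\tau$ be the law of $(c,\xi_k+\tau\theta)$ in the setting of Lemma A.2. For fixed $\tau>0$ and $s=s_k(\tau)$, we have $\sqrt Ns^j\to\infty$ for all $j<k$. Thus (8) gives the convergence in law
$$
\big(\hat\theta_{<k}(s,U_s),\,A_k(U_s),\,\theta\big)\longrightarrow(c,\ \xi_k+\tau\theta,\ \theta). \tag{15}
$$
Along the trajectory, (12) gives
$$
\hat\theta_{<k}(s,u(s))-\theta_{<k}(\nu^\circ_N)\to0\quad\text{in probability}. \tag{16}
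$$
Consequently, $(\theta_{<k}(\nu^\circ),a_k(\tau))$ has law $\lambda_\tau$.

The drift $b$ is only measurable in $c$, so we approximate it. Let $g(\tau,c,a)$ be bounded and continuous, and put $g_N=g(\tau,\hat\theta_{<k}(s,U_s),A_k(U_s))$. Since $g_N$ is a function of $U_s$,
$$
\mathbb E|e_k(s,U_s)-g_N|^2=\mathbb E|\theta-g_N|^2-\mathbb E|\theta-e_k(s,U_s)|^2 .
$$
Apply (15) to the first term and Lemma A.2 to the second. As $b$ is the conditional mean of $\theta$ given $(c,\xi_k+\tau\theta)$, we obtain
$$
\limsup_{N\to\infty}\mathbb E|e_k(s,U_s)-g_N|^2\le\|g(\tau,\cdot)-b(\tau,\cdot)\|^2_{L^2(\lambda_\tau)}. \tag{17}
$$
The same bound holds with $u(s)$ in place of $U_s$.

Insert (17) into (13), using the reverse Fatou lemma for the bounded integrands. By (16) and continuity of $g$, we may replace $\hat\theta_{<k}$ by $\theta_{<k}(\nu_N^\circ)$. Passing to the subsequential limit gives
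$$
\mathbb E\Big|a_k(T)-\xi_k-\int_0^Tg\big(\tau,\theta_{<k}(\nu^\circ),a_k(\tau)\big)d\tau\Big|\le\int_0^T\|g-b\|_{L^2(\lambda_\tau)}\,d\tau .
$$
Replacing $g$ by $b$ on the left costs at most the same amount again, because the argument has law $\lambda_\tau$. Bounded continuous functions are dense in $L^2(d\lambda_\tau\,d\tau)$ on $[0,T]$, so this amount can be made arbitrarily small. Almost surely, for all rational $T$ and hence for all $T$,
$$
a_k(T)=\xi_k+\int_0^Tb\big(\tau,\theta_{<k}(\nu^\circ),a_k(\tau)\big)\,d\tau .
$$
For each value of $\theta_{<k}(\nu^\circ)$, this is equation (3), whose solution is unique. Therefore
$$
a_k(\tau)=u_{m_k(\cdot\mid\theta_{<k}(\nu^\circ))}(\tau,\xi_k).
$$

**Identification of the shape.** Suppose inductively that $\theta_{<k}(\nu^\circ)=(c_1,\dots,c_{k-1})$, with $c_j$ as in (4). This vector is a function of $\xi_1,\dots,\xi_{k-1}$ and is independent of $\xi_k$. Lemma 2.1 gives $a_k(\tau)/\tau\to c_k$ almost surely, and (14) gives $\theta_k(\nu^\circ)=c_k$. Thus $\nu^\circ=\mathcal K(\xi)$ for every subsequential limit. We conclude that
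$$
(\xi^N,\nu_N^\circ)\longrightarrow(\xi,\mathcal K(\xi))\quad\text{in law}. \tag{18}
$$

**Identification of the inner map.** Maps on $\mathbb R^d$ act on clouds pointwise. Fix $s>0$, and draw a shape $\tilde\nu$ from the posterior law of $\nu$ given $U_s=u(s)$, using fresh randomness. Then $(u(s),\tilde\nu)\sim(U_s,\nu)$. The law of large numbers and (12) show that $\theta_k(\tilde\nu)-\theta_k(\nu_N^\circ)\to0$ for every $k$. Hence $\mathrm W_2(\tilde\nu,\nu_N^\circ)\to0$ in probability.

Conditional independence of the points given the shape implies
$$
b_{Q_N}(s,u(s))=\mathbb E\big[b_{\tilde\nu}(s,u(s))\mid Z\big].
$$
The map $(\nu,x)\mapsto b_\nu(s,x)$ is bounded and continuous, and $\nu_N^\circ$ is a function of $Z$. By Jensen's inequality and the uniform moment bounds on the points of $u(s)$,
$$
\mathbb E\big\|b_{Q_N}(s,u(s))-b_{\nu_N^\circ}(s,u(s))\big\|^2\to0 .
$$
Each $b_\nu(s,\cdot)$ is $sR^2$-Lipschitz. Dominated convergence and Grönwall's inequality give, for fixed $S$,
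$$
\mathbb E\big\|u(S)-u_{\nu_N^\circ}(S,Z)\big\|^2\to0 .
$$

The map $(\nu,z)\mapsto u_\nu(S,z)$ is continuous, and $|u_\nu(S,z)-z|\le RS$. Together with (18) and $\hat\mu_Z\to\gamma$, this shows that, in law,
$$
\big(\xi^N,\hat\pi(Z,u(S)/S)\big)\longrightarrow\big(\xi,(\mathrm{id},u_{\mathcal K(\xi)}(S,\cdot)/S)_\sharp\gamma\big).
$$
By Lemma 2.1, replacing $u(S)/S$ by $X$ changes the plan on the left by at most $d/S^2$ in mean squared $\mathrm W_2$ distance. The same bound holds on the right when $u_{\mathcal K(\xi)}(S,\cdot)/S$ is replaced by $F_{\mathcal K(\xi)}$. Letting $S\to\infty$ completes the proof. ∎

### A.4 White Noise on Convex Functions

From now on, $d\le3$. Let $\mathcal C$ be the set of convex $R$-Lipschitz functions on $\mathbb R^d$ that vanish at the origin. It is compact for locally uniform convergence, which on $\mathcal C$ agrees with convergence in $L^2(\gamma)$.

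We need the following stability fact. Suppose $\mu_n\to\gamma$ and $\nu_n\to\nu$ weakly, with $\nu_n\in\mathcal P(K)$. If a coupling of $\mu_n$ and $\nu_n$ is supported in the graph of $\partial\varphi_n$ with $\varphi_n\in\mathcal C$, then $\varphi_n\to\varphi_\nu$. Indeed, along a subsequence the couplings and potentials converge, and the limit coupling is supported in the subdifferential of the limit potential. Brenier's uniqueness theorem identifies the latter. In particular, $\nu\mapsto\varphi_\nu$ is a continuous injection into $\mathcal C$.

**Lemma A.3.** *White noise has a continuous version on $\mathcal C$. We have $\xi^N\to\xi$ in law in $C(\mathcal C)$, jointly with all Hermite coordinates, and $\sup_N\mathbb E\sup_{\mathcal C}|\xi^N|^2<\infty$.*

*Proof.* Bronshtein (1976) shows that convex functions on a unit cube, with absolute value and Lipschitz constant at most $L$, have logarithmic covering number at most $C_d(L/\delta)^{d/2}$ at accuracy $\delta$ in the supremum norm.

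On the unit cube with corner $j\in\mathbb Z^d$, apply this with $L=C(1+|j|)$ and accuracy $\delta(1+|j|)^4$. Where the accuracy exceeds $L$, one bracket suffices. Combining the cubes gives brackets for $\mathcal C$ of $L^2(\gamma)$-width at most $C\delta$. The logarithm of their number is at most
$$
C\delta^{-d/2}\sum_{j\in\mathbb Z^d}(1+|j|)^{-3d/2}\le C'\delta^{-d/2}.
$$
Its square root is integrable at zero because $d<4$.

A class with finite bracketing integral and square-integrable envelope is Donsker, and the supremum of its empirical process is bounded in $L^2$ (van der Vaart and Wellner, 1996, Thms. 2.5.6, 2.14.2 and 2.14.5). Here the envelope is $R|x|$. Adding finitely many Hermite polynomials to the class preserves these conditions. ∎

*Proof of Lemma 3.2.* The function $(\xi,\nu)\mapsto\xi(\varphi_\nu)$ is continuous on $C(\mathcal C)\times\mathcal P(K)$ and dominated by the integrable variable $\sup_{\mathcal C}|\xi|$. Hence (7) is finite and attained.

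An optimal coupling is concentrated on a cyclically monotone set $\Gamma$ (Villani, 2009, Thm. 5.10). Rockafellar's construction gives a convex function $\Psi$ on $C(\mathcal C)$ with
$$
\Psi(\zeta')\ge\Psi(\zeta)+(\zeta'-\zeta)(\varphi_\nu)\qquad\text{for all }(\zeta,\nu)\in\Gamma,\ \zeta'\in C(\mathcal C).
$$
This function is a supremum of $1$-Lipschitz affine functions and is finite at one point. It is therefore finite everywhere.

For $\alpha\ne0$, let $\ell_\alpha(\varphi)=\gamma(h_\alpha\varphi)$. The convex function $t\mapsto\Psi(\xi+t\ell_\alpha)$ is differentiable for almost every $t$. Adding $t\ell_\alpha$ shifts one Gaussian coordinate and preserves null sets. By Fubini's theorem, the derivative at $t=0$ exists almost surely.

For $(\xi,\nu)\in\Gamma$, this derivative equals $\gamma(h_\alpha\varphi_\nu)$. Thus $\xi$ determines every nonconstant Hermite coefficient of $\varphi_\nu$, and hence $\nu$. Every optimal coupling is therefore induced by a map. Applying this to the average of two optimal couplings proves uniqueness. ∎

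### A.5 Proof of Theorem 3.3

**A cost identity.** Given any coupling $(Z,Y)$, adjoin $\nu$ according to its conditional law given $Y$. Let $\varphi_\nu^*$ be the convex conjugate of $\varphi_\nu$, and define the duality gap
$$
\mathsf g=\frac1N\sum_i\big[\varphi_\nu(Z_i)+\varphi_\nu^*(Y_i)-Z_i\cdot Y_i\big]\ge0 .
$$
Kantorovich duality gives
$$
\mathrm W_2^2(\gamma,\nu)=d+\nu(|y|^2)-2\gamma(\varphi_\nu)-2\nu(\varphi_\nu^*).
$$
Since $Y\sim\nu^{\otimes N}$ given $\nu$, it follows that
$$
\mathbb E\|Z-Y\|^2=w-\frac{2}{\sqrt N}\,\mathbb E\,\xi^N(\varphi_\nu)+2\,\mathbb E\,\mathsf g. \tag{19}
$$

**Lower bound.** By Lemma A.3, the pairs $(\xi^N,\nu)$ are tight and the variables $\xi^N(\varphi_\nu)$ are uniformly integrable. Every subsequential limit is admissible in (7). Hence $\limsup_N\mathbb E\,\xi^N(\varphi_\nu)\le M$, and the cost of every sequence of couplings is at least $w-2M/\sqrt N-o(N^{-1/2})$.

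**The gap of an inner plan.** Let $Z$ be independent of $(\nu,Y)$, and let $\mathsf g_0$ be the gap after ordering $Y$ optimally. We claim that
$$
\mathbb E\,\mathsf g_0=o(N^{-1/2}). \tag{20}
$$
Represent the cloud before ordering as $Y_i=\nabla\varphi_\nu(Z_i')$, where $Z'\sim\gamma^{\otimes N}$ is independent of $(Z,\nu)$. Choose a measurable optimal potential $\hat\varphi\in\mathcal C$ from $\hat\mu_Z$ to $\hat\mu_Y$. It can be taken as a maximum of affine functions with slopes $Y_i$. Then
$$
\mathsf g_0=\hat\mu_Z(\varphi_\nu-\hat\varphi)+\hat\mu_Y(\varphi_\nu^*-\hat\varphi^*).
$$
We have
$$
\varphi_\nu^*(Y_i)=Z_i'\cdot Y_i-\varphi_\nu(Z_i'),\qquad\hat\varphi^*(Y_i)\ge Z_i'\cdot Y_i-\hat\varphi(Z_i').
$$
Writing $\xi'^N$ for the fluctuation of $Z'$, we obtain
$$
0\le\sqrt N\,\mathsf g_0\le(\xi^N-\xi'^N)(\varphi_\nu-\hat\varphi).
$$
By the stability fact, $\hat\varphi\to\varphi_\nu$ in probability. Tightness in $C(\mathcal C)$ gives asymptotic equicontinuity, so the right-hand side tends to zero in probability. It is bounded in $L^2$ by Lemma A.3, which proves (20).

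**Upper bound for minibatches.** Fix $B$. Let $\xi^{N,1},\dots,\xi^{N,B}$ be the fluctuations of the source clouds, and let $\nu^1,\dots,\nu^B$ be the shapes of the target clouds. Compare the optimal outer assignment with a permutation $\sigma$ that maximizes $\sum_j\xi^{N,j}(\varphi_{\nu^{\sigma(j)}})$.

Expand each matched cost as in (19). The terms depending on only one cloud have a sum that does not depend on $\sigma$. The selected gaps are bounded by the sum of all $B^2$ gaps. The cost $\mathsf C_{N,B}$ of the minibatch coupling thus satisfies
$$
\mathsf C_{N,B}\le w-\frac2{\sqrt N}\,\mathbb E\max_\sigma\frac1B\sum_j\xi^{N,j}(\varphi_{\nu^{\sigma(j)}})+2B\,\mathbb E\,\mathsf g_0 .
$$
By Lemma A.3 and (20),
$$
\limsup_{N\to\infty}\sqrt N(\mathsf C_{N,B}-w)\le-2M_B,\qquad M_B=\mathbb E\max_\sigma\frac1B\sum_j\xi^j(\varphi_{\nu^{\sigma(j)}}), \tag{21}
$$
where the white noises $\xi^j$ and the shapes $\nu^j$ are all independent.

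Next, $\liminf_BM_B\ge M$. The empirical measures of the $\xi^j$ and of the $\nu^j$ converge to their laws in expected $1$-Wasserstein distance, on $C(\mathcal C)$ and $\mathcal P(K)$ respectively. Glue the corresponding couplings to the optimizer $(\xi,\nu)$ of (7). Given the batch, this produces a coupling $(\tilde\xi,\tilde\nu)$ of the two empirical measures, with
$$
\mathbb E\sup_{\mathcal C}|\tilde\xi-\xi|\to0,\qquad\mathbb E\,\mathrm W_2(\tilde\nu,\nu)\to0 .
$$
Continuity of $\xi$ and domination by $\sup_{\mathcal C}|\xi|$ give $\mathbb E\,\tilde\xi(\varphi_{\tilde\nu})\to M$. By Birkhoff's theorem, $M_B$ is at least this expectation.

Finally, $\mathsf C_{N,B}\le\mathsf C_{N,B_0}$ for $B\ge B_0$. Indeed, averaging the optimal assignments over all index subsets of size $B_0$ gives an admissible plan for the full batch. If $B_N\to\infty$, we may apply (21) with any fixed $B_0$ and then let $B_0\to\infty$. Together with the lower bound, this proves parts 1 and 3.

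**Nearly optimal couplings.** Assume the hypothesis of part 2. By (19) and part 1, $\liminf_N\mathbb E\,\xi^N(\varphi_\nu)\ge M$. The triples $(\xi^N,\nu,\hat\pi(Z,Y))$ are tight, since $\hat\mu_Z\to\gamma$ and $\hat\mu_Y\to\nu$ in $\mathrm W_2$.

In any subsequential limit $(\xi,\nu,\pi)$, the pair $(\xi,\nu)$ is optimal in (7). Thus $\nu=\mathcal B(\xi)$. The plan $\pi$ couples $\gamma$ and $\nu$, and its expected cost is at most $w$. It is therefore optimal almost surely, so $\pi=(\mathrm{id},\nabla\varphi_\nu)_\sharp\gamma$. This proves the high-resolution limit for $(Z,Y)$.

By (2), the endpoints of any FM trajectory satisfy the same cost hypothesis. They therefore have the same limit.

**One Euler step.** Given $\varepsilon>0$, choose a bounded continuous function $g$ of the Hermite coordinates and of $x$ such that
$$
\mathbb E\int|g(\xi,x)-\nabla\varphi_{\mathcal B(\xi)}(x)|^2\,d\gamma(x)<\varepsilon .
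$$
The functional $(\xi,\pi)\mapsto\int|y-g(\xi,x)|^2d\pi(x,y)$ is bounded and continuous on plans whose second marginal is supported in $K$. Since $g(\xi^N,Z)$ is a function of $Z$,
$$
\limsup_N\mathbb E\big\|Y-\mathbb E[Y\mid Z]\big\|^2\le\lim_N\mathbb E\big\|Y-g(\xi^N,Z)\big\|^2<\varepsilon .
$$
Hence the one-step pairs have the same limit as $(Z,Y)$. This completes part 2.

**No outer matching.** For $B=1$, use the shape $\nu$ from which the target cloud was drawn. It is independent of $Z$, so (19) and (20) give the cost $w+o(N^{-1/2})$. As above, $(\nu,\hat\pi(Z,Y))$ converges in law to $(\nu,(\mathrm{id},\nabla\varphi_\nu)_\sharp\gamma)$.

Approximate $\nabla\varphi_\nu(x)$ in $L^2(\boldsymbol\nu\otimes\gamma)$ by a bounded continuous function $g(\nu,x)$. The squared approximation error equals $\mathbb E\|g(\nu,Z)-\nabla\varphi_\nu(Z)\|^2$, and it is also the limit of $\mathbb E\|Y-g(\nu,Z)\|^2$. Hence $\mathbb E\|Y-\nabla\varphi_\nu(Z)\|^2\to0$. Conditioning on $Z$ gives
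$$
\mathbb E\big\|\mathbb E[Y\mid Z]-\bar T(Z)\big\|^2\to0 .
$$
The law of large numbers now proves part 4. ∎

### A.6 Proof of Corollary 3.4

The quadruples $(\xi^N,\hat\mu_X,\xi^{N'},\hat\mu_{X'})$ are tight. By Definition 2.2, every subsequential limit has the form $(\xi,\mathcal G(\xi),\tilde\xi,\mathcal G(\tilde\xi))$. In the first case, $\tilde\xi=\xi$. In the second case, $\xi^{N'}$ is the sum of $\sqrt{N/N'}\,\xi^N$ and $\sqrt{1-N/N'}$ times the fluctuation of the appended points. The central limit theorem identifies the joint law of $(\xi,\tilde\xi)$. ∎

## Appendix B: Related Work

**Wasserstein flow matching.** The framework and the nested couplings are those of Piening et al. (2026), who build on Haviv et al. (2025) and on the superposition theory of Pinzi and Savaré (2025). Their appendix notes that the population limit of a Gaussian source is a Dirac metameasure, for which the outer coupling is unique. Theorem 3.3 finds a nontrivial outer problem at the next order. Hui et al. (2025) point out that large noise clouds look alike, and they observe large Jacobians near time zero for transport-based training. Our theorems identify which statistics of the noise the exact generator amplifies.

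**Speciation and moment matching.** For two-class diffusion models, Biroli et al. (2024) derive the time scale $s\sim N^{-1/2}$ for classes with different means. Achilli et al. (2026) derive $s\sim N^{-1/4}$ for classes with different covariances. These are the cases $k=1,2$ of our time scales. The appearance of successive moments in likelihoods at low signal-to-noise ratio is known (Katsevich and Bandeira, 2023), and Lemma A.2 follows Le Cam's method of local asymptotic normality. Knothe–Rosenblatt maps also arise from scale separation in Carlier et al. (2010), where the scales are imposed through the cost. Theorem 3.1 determines the deterministic noise-to-shape map through all orders, for an arbitrary law on $\mathcal P(K)$.

**Transport between random measures.** Emami and Pass (2025) and Beiglböck et al. (2025) prove Brenier theorems for regular source metameasures, which exclude a Dirac source. Kolesnikov and Zaev (2015) relate exchangeable transport to transport between de Finetti measures. The fluctuation of empirical transport costs through Kantorovich potentials is due to del Barrio and Loubes (2019); see Hundrieser et al. (2024) for the approach through Donsker classes. The uniqueness argument in Lemma 3.2 is a variant of the classical one for Brenier maps and for maxima of Gaussian processes (Kim and Pollard, 1990).

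**Minibatch couplings.** Inequality (2) is due to Liu et al. (2023). Pooladian et al. (2023) and Boïté et al. (2026) study minibatch couplings as the batch size grows in a fixed ambient dimension. In Theorem 3.3, the ambient dimension $Nd$ diverges, with no relation imposed between its growth and that of the batch size.
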